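\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Av}{Av}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}^{\infty}(\M)}
\newcommand{\B}{\mathbf{B}}
\newcommand{\BW}{\mathscr{B}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\nn}{\boldsymbol{\nabla}}

\begin{document}

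\title[Pythagorean defects on the Wasserstein space]{Pythagorean defects on the Wasserstein space: lower bounds and rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bregman-Wasserstein divergence induces Otto's metric and, as Kainth, Rankin and Wong showed, satisfies a Pythagorean inequality which is an equality in dimension one. We prove that in dimension at least two its fourth order defect cannot be reduced by passing to another smooth divergence that induces the same metric. If the new defect is bounded in absolute value by any constant multiple of the Bregman-Wasserstein defect, then the two are equal. We prove a similar rigidity theorem for curvature. It implies that every pair of torsion-free connections conjugate with respect to Otto's metric has unbounded sectional curvature at every density. Thus in these dimensions Otto's metric is not Hessian for any affine structure. The results concern smooth positive densities on a closed manifold (for Bregman costs, a torus with a periodic Hessian). They extend to noncompact manifolds under the assumption that the Otto-Lott calculus is valid there. On closed manifolds we also construct a conjugate pair whose symmetrized sectional curvature is at most $-1$ at a prescribed density, so an upper bound on curvature alone gives no rigidity.
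\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A {\it divergence} on a family of probability distributions induces a Riemannian metric and two torsion-free connections that are conjugate to each other \cite{E92}. The most useful case is the {\it dually flat} one \cite{A16}, in which:
\begin{itemize}
\item[(i)] the metric is the Hessian of a convex potential in affine coordinates;
\item[(ii)] the canonical divergence is a {\it Bregman divergence};
\item[(iii)] an exact {\it Pythagorean theorem} governs projections.
\end{itemize}
The Fisher-Rao metric has such a structure, given by the Kullback-Leibler divergence. This paper asks how close one can come to it for {\it Otto's metric} $\mathfrak{g}$, the Riemannian metric of optimal transport \cite{O01}.

Kainth, Rankin and Wong \cite{KRW} study a natural candidate. Given a Bregman divergence $\B$ on a $d$-dimensional manifold $\M$, the {\it Bregman-Wasserstein divergence} is the transport cost
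\begin{equation}\label{eq:BW}
\BW(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int \B(p,q)\,\dd\pi(p,q),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings. It induces Otto's metric. Let $\mu_s$ be a primal and $\nu_t$ a dual displacement interpolation, starting from a density $\rho$ with velocities $a$ and $b$. After rescaling the velocities, the generalized Pythagorean inequality of \cite[Section 3.2]{KRW} reads
\begin{equation}\label{eq:pyth}
\BW(\mu_s,\rho)+\BW(\rho,\nu_t)-\BW(\mu_s,\nu_t)-st\,\mathfrak{g}(a,b)\geq 0.
\end{equation}
Equality holds when $d=1$. When $d\geq2$, the left side has leading term $\frac14s^2t^2Q_{\BW}(a,b)$ for a nonzero form $Q_{\BW}$, which we call the {\it defect}.

One might hope to remove the defect, or at least to reduce it, by lifting $\B$ in another way. The curvature of $\mathfrak{g}$ does not by itself exclude this, since the Fisher-Rao metric is curved as well. There is also much freedom, because a divergence need not be a transport cost, and its cubic tensor may be nonlocal and involve derivatives of high order.

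We show that no such improvement exists. Let $d\geq2$, and let $\M$ be closed or satisfy the regularity conditions of Assumption \ref{as:open}. Let $\DD$ be a smooth divergence that induces $\mathfrak{g}$ and satisfies the Pythagorean relation to third order at $\rho$ along some smooth curves. Then its defect $Q_{\DD}$ is nonzero. Moreover, on a Bregman manifold,
\begin{equation}\label{eq:intro.main}
|Q_{\DD}|\leq C\,Q_{\BW}\ \text{ for some } C<\infty
\quad\Longrightarrow\quad Q_{\DD}=Q_{\BW}.
\end{equation}
So lowering the defect for one pair of directions makes it worse by an unbounded factor for others. Table \ref{tab:summary} summarizes the results.

\begin{table}[t]
\small
\begin{tabular}{|c|c|}\hline
{\bf Bregman-Wasserstein} & {\bf Any structure with Otto's metric}\\ \hline
Defect of order four & Defect of higher order is impossible\\
(Proposition \ref{prop:BW.defect}) & (Theorem \ref{thm:defect}(i))\\ \hline
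Defect $Q_{\BW}$ & A defect dominated by $Q_{\BW}$ equals $Q_{\BW}$\\
 & (Theorem \ref{thm:defect}(ii))\\ \hline
Curvature $3\|A\|^2+{}$lower order & The constant $3$ cannot be lowered\\
(equation \eqref{eq:BW.curv}) & (Theorem \ref{thm:curvature})\\ \hline
\end{tabular}
\medskip
\caption{\footnotesize Results for $d\geq2$, on closed manifolds or under Assumption \ref{as:open}. Bounds refer to absolute values, and $A$ is the O'Neill tensor \eqref{eq:A}.}\label{tab:summary}
\end{table}

The idea of the proof is as follows. A dualistic structure differs from the Levi-Civita connection by a commutative product $K$ on tangent vectors. Write $K_a=K(a,\cdot)$. A lower bound on curvature bounds the operator $K_a^2$ by $K_{K(a,a)}$, up to a small error. A square is thus controlled by another member of the same family, and iterating this shows that $K_a$ is negligible on small, rapidly oscillating fields. The curvature operator of Otto's metric is a first order operator and is not negligible on these fields. Hence $K$ cannot cancel it.

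\subsection{Outline}
In Section \ref{sec:setting} we define curvature and defect and reduce both to one algebraic identity at a single density. In Section \ref{sec:rigidity} we prove a rigidity theorem for this identity (Theorem \ref{thm:rigidity}). The geometric consequences, including \eqref{eq:intro.main}, are drawn in Section \ref{sec:lower}. In Section \ref{sec:examples} we show by examples that the curvature at a given density can be made negative, or made zero on any finite-dimensional space of directions. Section \ref{sec:conclusion} lists some open questions. Two computations are deferred to Appendices \ref{app:gauss} and \ref{app:BW}.

\subsection{Related literature}
The curvature of $\mathfrak{g}$ was computed by Otto \cite{O01} and Lott \cite{L08}. Sturm \cite{S26} expresses it through fourth order expansions of the Wasserstein distance, and Proposition \ref{prop:BW.defect} is a Bregman version of such an expansion. Gomes, Rodrigues and San Martin \cite{GRS26} show on the circle that pairs of sine and cosine modes have unbounded curvature. These papers treat the Levi-Civita connection.

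Other divergences and connections related to $\mathfrak{g}$ were proposed by Li \cite{L21} and by Ay \cite{Ay24}, who considers the conjugate of the mixture connection. Ay and Schwachh\"ofer \cite{AS} show that this conjugate has torsion. Equivalently, $\mathfrak{g}$ is not Hessian for the mixture affine structure. Navas \cite{N26} proves the same for the Sinkhorn metric on a torus. These are the closest results we know of. Each excludes one affine structure, whereas Theorem \ref{thm:curvature} excludes all of them for $\mathfrak g$ and gives the optimal constant. In finite dimensions, Amari and Armstrong \cite{AA14} obstruct Hessian structures by Pontryagin forms. Those involve traces of products of curvature operators, which are not available here.

The defect is a form of the cross-curvature of Kim and McCann \cite{KM10}, whose relation to information geometry is due to Wong and Yang \cite{WY22}. Our use of small oscillating fields with a prescribed Lie bracket follows a classical device from the averaging of differential equations \cite{KJ87}.

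\medskip
\noindent{\it Notations.} The metric, norm, Levi-Civita connection and curvature tensor of $\M$ are $g$, $|\cdot|$, $\overline\nabla$ and $R$. We identify a density $\rho$ with its measure. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the space $L^2_\rho$ of square integrable vector fields.

\section{Dualistic structures and Pythagorean defects}\label{sec:setting}

\subsection{Otto's metric}\label{sec:otto}
Let $(\M,g)$ be a connected Riemannian manifold without boundary, of dimension $d\geq2$. Fix a smooth positive probability density $\rho$. Put
\[
V_c:=\{\grad\psi:\psi\in C_c^\infty(\M)\},
\]
let $H$ be the closure of $V_c$ in $L^2_\rho$, and let $N$ be the orthogonal projection onto $H^\perp$. Since $d\geq2$, there are nonzero compactly supported fields $z$ with $\divg(\rho z)=0$. Thus $H^\perp\neq0$.

Suppose first that $\M$ is closed. The smooth positive probability densities form a Fr\'echet manifold $\PP$. Its tangent space at $\rho$ is identified with $V:=V_c$ by $a\mapsto-\divg(\rho a)$, and Otto's metric is $\mathfrak{g}(a,b)=\langle a,b\rangle$. The {\it O'Neill tensor}
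\begin{equation}\label{eq:A}
A(a,b):=N(\overline\nabla_ab)=\tfrac12N[a,b]
\end{equation}
is antisymmetric, because $\overline\nabla_ab+\overline\nabla_ba=\grad g(a,b)$. Lott \cite[Sections 4 and 5]{L08} showed that $\mathfrak{g}$ has a Levi-Civita connection $\overline\nn$, whose curvature tensor $\overline{\mathfrak R}$ satisfies
\begin{equation}\label{eq:lott}
\overline\KK(a,b):=\langle\overline{\mathfrak R}(a,b)b,a\rangle
=\int g(R(a,b)b,a)\,\dd\rho+3\|A(a,b)\|^2 .
\end{equation}

On noncompact manifolds, \cite[Section 4.2]{KRW} works formally with a class of densities for which this calculus is valid. We state what we need from that convention.

\begin{assumption}[Noncompact case]\label{as:open}
{\ }
\begin{itemize}
\item[(a)] Every weak gradient that belongs to $L^2_\rho$ belongs to $H$.
\item[(b)] $V$ is a linear space of smooth gradient fields with $V_c\subset V\subset H$. For $a,b\in V$, we have $\overline\nabla_ab\in L^2_\rho$, and $g(R(a,b)b,a)$ is $\rho$-integrable. On a Bregman manifold with dual connection $\nabla^*$, also $\nabla^*_ab\in L^2_\rho$.
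\item[(c)] $\PP$ is a locally convex manifold of densities with tangent space $V$ at $\rho$. Otto's metric is smooth on it and has a Levi-Civita connection that satisfies \eqref{eq:lott}.
\end{itemize}
\end{assumption}

All three conditions hold on closed manifolds, and we impose them from now on when $\M$ is not closed. Condition (c) only serves to translate geometry into the following algebraic data. It is not used in Section \ref{sec:rigidity}.

A {\it biquadratic form} on $V$ is a function $Q(a,b)=Q(a,a;b,b)$, where $Q(\cdot,\cdot\,;\cdot,\cdot)$ is $4$-linear, symmetric in its first two arguments, and symmetric in its last two. We set
\[
Q^\sharp(a,b):=\tfrac12\big(Q(a,b)+Q(b,a)\big)-Q(a,b;a,b).
\]

\begin{definition}[Gauss pair]
A Gauss pair $(K,Q)$ consists of a bilinear map $K:V\times V\to V$ with $\langle K(a,b),c\rangle$ symmetric in $a,b,c$, and a biquadratic form $Q$, such that
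\begin{equation}\label{eq:gauss}
Q^\sharp(a,b)=\overline\KK(a,b)+\langle K(a,a),K(b,b)\rangle-\|K(a,b)\|^2 .
\end{equation}
Here $\overline\KK$ is the right side of \eqref{eq:lott}. No continuity is required of $K$ or $Q$.
\end{definition}

\subsection{Curvature of a dualistic structure}\label{sec:curv}
A {\it dualistic structure} is a pair $(\nn,\nn^*)$ of torsion-free connections, defined near $\rho$ and conjugate with respect to $\mathfrak{g}$. As usual, a connection is given in charts by smooth Christoffel maps with values in the model space. Conjugacy means that $\nn=\overline\nn-K$ and $\nn^*=\overline\nn+K$ with $\mathfrak{g}(K(a,b),c)$ totally symmetric. With $K_a=K(a,\cdot)$, the two curvature tensors satisfy
\[
\tfrac12(\mathfrak R+\mathfrak R^*)(a,b)=\overline{\mathfrak R}(a,b)+[K_a,K_b],
\]
since the terms linear in $K$ cancel. Therefore
\begin{equation}\label{eq:KK}
\begin{split}
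\KK(a,b)&:=\tfrac12\langle(\mathfrak R+\mathfrak R^*)(a,b)b,a\rangle\\
&\phantom{:}=\overline\KK(a,b)+\langle K(a,a),K(b,b)\rangle-\|K(a,b)\|^2 .
\end{split}
\end{equation}
Following Opozda \cite{Op15}, the {\it (symmetrized) sectional curvature} is the quotient of $\KK(a,b)$ by $\|a\|^2\|b\|^2-\langle a,b\rangle^2$. It is the average of the primal and dual sectional curvatures of \cite{KRW}.

The form $\KK$ comes from an algebraic curvature tensor, so its polarization satisfies $\KK(a,b;a,b)=-\frac12\KK(a,b)$. Hence $\KK^\sharp=\frac32\KK$, and $(K,\frac23\KK)$ is a Gauss pair.

\subsection{Defect of a divergence}
Let $\DD$ be a divergence that is smooth near $(\rho,\rho)$. We say that it {\it induces Otto's metric} if its mixed second derivative along the diagonal is $-\mathfrak{g}$.

\begin{definition}[Pythagorean defect]\label{def:defect}
Such a divergence is {\it Pythagorean to third order} at $\rho$ if to each $a\in V$ one can assign smooth curves $\mu^a_s$ and $\nu^a_t$ in $\PP$, starting from $\rho$ with velocity $a$, so that for all $a,b\in V$ the function
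\[
\Delta_{\DD}(s,t):=\DD(\mu^a_s,\rho)+\DD(\rho,\nu^b_t)-\DD(\mu^a_s,\nu^b_t)-st\langle a,b\rangle
\]
is $O((|s|+|t|)^4)$. Its {\it defect} is $Q_{\DD}(a,b):=\partial_s^2\partial_t^2\Delta_{\DD}(0,0)$.
\end{definition}

An exact Pythagorean theorem is the case $\Delta_{\DD}\equiv0$. The next lemma is a computation in Eguchi's calculus \cite{E92}; compare \cite{WY22}. We prove it in Appendix \ref{app:gauss}.

\begin{lemma}[Gauss identity for the defect]\label{lem:gauss}
The defect $Q_{\DD}$ does not depend on the choice of curves, and there is a $K$ such that $(K,Q_{\DD})$ is a Gauss pair.
\end{lemma}

\subsection{The Bregman-Wasserstein case}\label{sec:BW}
Let $\Omega$ be smooth with $D^2\Omega>0$ on an open convex set $\X\subset\R^d$, and suppose that $\Y=D\Omega(\X)$ is convex. The {\it Bregman manifold} $\M=\X$ has metric $g=D^2\Omega$, primal coordinates $x$, dual coordinates $y=D\Omega(x)$, and divergence
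\[
\B(p,q)=\Omega(x_p)+\Omega^*(y_q)-x_p\cdot y_q ,
\]
where $\Omega^*$ is the Legendre transform. The connections $\nabla$ and $\nabla^*$ are the flat connections of $x$ and $y$. If $a^\X$ and $a^\Y$ denote the components of a field $a$ in the two coordinate systems, then $g(a,b)=a^\X\cdot b^\Y$.

We also count the following closed manifolds as Bregman manifolds. If $\X=\R^d$ and $D^2\Omega$ is $\mathbb Z^d$-periodic, then $g$, $\nabla$ and $\nabla^*$ descend to the torus $\M=\R^d/\mathbb Z^d$. The function $\B$ descends to $(\R^d\times\R^d)/\mathbb Z^d$, with the diagonal action, and the couplings in \eqref{eq:BW} are taken on this space.

Put $S=\nabla^*-\overline\nabla$ and $Z(a,b)=N(S(a,b))$. The dualistic structure of \cite[Section 4.3]{KRW} has $K=S-Z$. Dual flatness of $\M$ gives $g(R(a,b)b,a)=|S(a,b)|^2-g(S(a,a),S(b,b))$. So \eqref{eq:KK} becomes
\begin{equation}\label{eq:BW.curv}
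\KK(a,b)=3\|A(a,b)\|^2+\|Z(a,b)\|^2-\langle Z(a,a),Z(b,b)\rangle .
\end{equation}
For $a,b\in V$ we define
\begin{equation}\label{eq:QB}
Q_{\BW}(a,b):=2\|N(\nabla^*_ab)\|^2 .
\end{equation}
This notation is justified by the following expansion, proved in Appendix \ref{app:BW}.

\begin{proposition}[Bregman-Wasserstein defect]\label{prop:BW.defect}
Let $a,b\in V_c$. Let $\mu_s$ and $\nu_t$ be the primal and dual displacement interpolations obtained by pushing $\rho$ forward under $x\mapsto x+sa^\X$ and $y\mapsto y+tb^\Y$. As $(s,t)\to0$, the left side of \eqref{eq:pyth} equals $\frac14s^2t^2(Q_{\BW}(a,b)+o(1))$.
\end{proposition}

\section{Rigidity of the Gauss identity}\label{sec:rigidity}

\subsection{Statement}
We allow error terms that involve less than half a derivative of each argument.

\begin{definition}[Lower order term]
A function $\E:V\times V\to[0,\infty)$ is {\it of lower order} if $\E(a,0)=\E(0,a)=0$ for all $a$, and $\E(a+u_n,b+v_n)\to\E(a,b)$ whenever $u_n,v_n\in V_c$ are supported in a fixed compact set and tend to zero in $C^\alpha$ for every $\alpha<\frac12$.
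\end{definition}

Examples are $C\|a\|^2\|b\|^2$ and, on a closed manifold, $C\|a\|_{C^\alpha}^2\|b\|_{C^\alpha}^2$ with $\alpha<\frac12$. The absolute values of the last two terms in \eqref{eq:BW.curv} are also of lower order.

In this section $S$ is any smooth symmetric $(1,2)$-tensor field on $\M$ with $S(a,b)\in L^2_\rho$ for $a,b\in V$. We put
\[
Z(a,b):=N(S(a,b)),\qquad P(a,b):=A(a,b)+Z(a,b).
\]

\begin{theorem}[Rigidity]\label{thm:rigidity}
Let $(K,Q)$ be a Gauss pair. Suppose that for some $\Theta\geq0$ and some $\E$ of lower order,
\begin{equation}\label{eq:hyp}
|Q(a,b)|\leq\Theta\|P(a,b)\|^2+\E(a,b),\qquad a,b\in V.
\end{equation}
Then, everywhere on $V\times V$,
\begin{equation}\label{eq:concl}
\big|\,Q-2\|P\|^2\big|\leq\E+2\sqrt{(\Theta+2)\E}\;\|P\| .
\end{equation}
If $S=0$ and $Q(a,b)=Q(b,a)$ for all $a,b$, the last term can be omitted.
\end{theorem}

\subsection{Oscillating fields}
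Given $\chi\in C_c^\infty(\M)$ and $\phi\in C^\infty(\M)$, put $\xi=\grad\phi$ and
\begin{equation}\label{eq:waves}
\begin{gathered}
u_n:=n^{-3/2}\grad(\chi\sin n\phi),\qquad v_n:=-n^{-3/2}\grad(\chi\cos n\phi),\\
w:=\tfrac12N(\chi^2|\xi|^2\xi).
\end{gathered}
\end{equation}
Below, $(e_n)$ stands for either of the sequences $(u_n)$ and $(v_n)$.

\begin{lemma}[Small fields with a prescribed bracket]\label{lem:waves}
{\ }
\begin{itemize}
\item[(i)] $\|e_n\|_{C^\alpha}=O(n^{\alpha-1/2})$ for $0\leq\alpha\leq1$.
\item[(ii)] For $a\in V$, the fields $A(a,e_n)$, $Z(a,e_n)$ and $P(e_n,e_n)$ tend to $0$ in $L^2_\rho$. Moreover, $A(u_n,v_n)$, $P(u_n,v_n)$ and $-P(v_n,u_n)$ tend to $w$.
\item[(iii)] As $\chi$ and $\phi$ vary, the fields $w$ form a dense subset of $H^\perp$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $u_n=n^{-1/2}\chi\cos(n\phi)\,\xi$ and $v_n=n^{-1/2}\chi\sin(n\phi)\,\xi$, up to errors that are $O(n^{-3/2})$ in $C^0$ and $O(n^{-1/2})$ in $C^1$. Interpolation gives (i). It also follows that, uniformly on $\M$,
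\[
\overline\nabla_{u_n}v_n-\overline\nabla_{v_n}u_n
=\chi^2(\cos^2n\phi+\sin^2n\phi)|\xi|^2\xi+O(n^{-1}).
\]
Thus $A(u_n,v_n)\to w$. By antisymmetry, $A(e_n,e_n)=0$ and $A(a,e_n)=-N(\overline\nabla_{e_n}a)\to0$. All terms involving $Z$ tend to zero by (i), since $S$ is a tensor and the supports lie in a fixed compact set. This proves (ii).

For (iii), it suffices to approximate a continuous compactly supported field $z$ in $L^2_\rho$ by fields $\frac12\chi^2|\xi|^2\xi$. Cover the support of $z$, up to a set of small measure, by finitely many small disjoint closed geodesic balls. On each ball take $\phi$ linear in normal coordinates, with $\frac12|\xi|^2\xi=z$ at the center. Take $0\leq\chi\leq1$ supported in the balls and equal to $1$ on all of them but a set of small measure. Then $\frac12\chi^2|\xi|^2\xi$ is uniformly bounded, and is uniformly close to $z$ outside a set of small measure.
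\end{proof}

The next lemma is the main step. It uses both the total symmetry of $K$ and the fact that $K$ takes values in $V$.

\begin{lemma}[The product is negligible at high frequency]\label{lem:bootstrap}
Let $(K,Q)$ be a Gauss pair such that
\begin{equation}\label{eq:onesided}
\liminf_{n\to\infty}Q^\sharp(a,e_n)\geq0\quad\text{for every }a\in V.
\end{equation}
Then $\|K(a,e_n)\|\to0$ for every $a\in V$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:waves} gives $\overline\KK(a,e_n)\to0$. Put $a'=K(a,a)\in V$. By \eqref{eq:gauss}, \eqref{eq:onesided} and total symmetry,
\begin{equation}\label{eq:square}
\|K(a,e_n)\|^2\leq\langle a',K(e_n,e_n)\rangle+o(1)=\langle K(a',e_n),e_n\rangle+o(1).
\end{equation}

We first obtain a polynomial bound whose exponent does not depend on $a$. Let $\mathcal C$ be the Fr\'echet space of smooth functions supported in $\operatorname{supp}\chi$. For $b\in V$, the map $\psi\mapsto K(\grad\psi,b)$ from $\mathcal C$ to $H$ has closed graph. Indeed, suppose that $\psi_j\to0$ and $K(\grad\psi_j,b)\to z$. Then
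\[
\langle z,c\rangle=\lim_j\langle\grad\psi_j,K(b,c)\rangle=0\quad\text{for all }c\in V,
\]
so $z=0$. Hence the bilinear map $(\psi,\psi')\mapsto K(\grad\psi,\grad\psi')$ is separately continuous on $\mathcal C\times\mathcal C$. By the Banach-Steinhaus theorem it is jointly continuous. So there are $C$ and $k$ with $\|K(\grad\psi,\grad\psi)\|\leq C\|\psi\|_{C^k}^2$ on $\mathcal C$, and therefore $\|K(e_n,e_n)\|=O(n^{2k})$.

Call $\gamma\geq0$ {\it admissible} if $\|K(a,e_n)\|=O(n^\gamma)$ for every $a\in V$, with a constant that may depend on $a$. By the first part of \eqref{eq:square}, $k$ is admissible. If $\gamma$ is admissible, we apply this bound to $a'$ in the second part of \eqref{eq:square}. Since $\|e_n\|=O(n^{-1/2})$, we get
\[
\|K(a,e_n)\|^2\leq O(n^{\gamma-1/2})+o(1)\quad\text{for every }a\in V.
\]
In particular $\gamma/2$ is admissible. After finitely many steps we reach an admissible $\gamma<\frac12$, and then the last display proves the lemma.
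\end{proof}

\subsection{Averaging over phases}
Put $F:=Q-2\|P\|^2$, which is a biquadratic form. Let $\Av_n$ denote the average over the four pairs
\[
(u,v)\in\{\pm(u_n,v_n),\ \pm(v_n,-u_n)\}.
\]
For each of the four choices, Lemma \ref{lem:waves} gives
\begin{equation}\label{eq:shift}
P(a+u,b+tv)\to P(a,b)+tw,\qquad\E(a+u,b+tv)\to\E(a,b),
\end{equation}
for all $a,b\in V$, $t\in\R$ and $\E$ of lower order. Terms of odd degree in $(u,v)$ cancel in the average, so
\begin{equation}\label{eq:average}
\begin{split}
\Av_nF(a+u,b+tv)={}&F(a,b)+t\,m_n(a,b)+t^2f_n\\
&+\Av_n\big[F(u,b)+t^2F(a,v)\big],
\end{split}
\end{equation}
where
\begin{align*}
m_n(a,b)&:=2\big[F(a,u_n;b,v_n)-F(a,v_n;b,u_n)\big],\\
f_n&:=\tfrac12\big[F(u_n,v_n)+F(v_n,u_n)\big].
\end{align*}

\begin{lemma}[Symmetry of the mixed term]\label{lem:mixed}
Suppose that \eqref{eq:onesided} holds for $(u_n)$ and for $(v_n)$. Then $m_n(a,b)-m_n(b,a)\to0$ for all $a,b\in V$. If moreover $S=0$ and $Q$ is symmetric, then $m_n(a,b)\to0$.
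\end{lemma}

\begin{proof}
The polarization of $2\|P\|^2$ at $(a,a';b,b')$ is
\[
\langle P(a,b),P(a',b')\rangle+\langle P(a,b'),P(a',b)\rangle .
\]
Since $A$ is antisymmetric and $Z$ is symmetric, $(2\|P\|^2)^\sharp$ equals the right side of \eqref{eq:BW.curv}. We subtract this from \eqref{eq:gauss}, and the terms $3\|A\|^2$ cancel. Writing $L=(K,Z)$, with values in $L^2_\rho\oplus L^2_\rho$, we obtain
\begin{equation}\label{eq:Fsharp}
F^\sharp(a,b)=\int g(R(a,b)b,a)\,\dd\rho+\langle L(a,a),L(b,b)\rangle-\|L(a,b)\|^2 .
\end{equation}
It follows that for all $a,b,u,v\in V$,
\begin{align*}
&\tfrac12\big[F(a,u;b,v)+F(b,v;a,u)-F(a,v;b,u)-F(b,u;a,v)\big]\\
&\quad=\int g(R(a,b)v,u)\,\dd\rho+\langle L(a,u),L(b,v)\rangle-\langle L(a,v),L(b,u)\rangle .
\end{align*}
Indeed, both sides are algebraic curvature tensors in $(a,b,v,u)$, and by \eqref{eq:Fsharp} they agree when $(v,u)=(b,a)$.

Now take $(u,v)=(u_n,v_n)$. The left side is $\frac14[m_n(a,b)-m_n(b,a)]$, and the right side tends to zero by Lemmas \ref{lem:waves} and \ref{lem:bootstrap}. Under the additional hypotheses $F$ is symmetric. Then $F(a,u;b,v)=F(b,v;a,u)$, so $m_n$ is antisymmetric.
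\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigidity}]
Fix $\chi$ and $\phi$. We first check \eqref{eq:onesided}. By \eqref{eq:hyp} and Lemma \ref{lem:waves}, $Q(a,e_n)$ and $Q(e_n,a)$ tend to zero. For $t>0$, polarization gives
\[
16t^2Q(a,e_n;a,e_n)=\sum_{\sigma,\tau=\pm1}\sigma\tau\,Q(a+\sigma te_n,a+\tau te_n).
\]
As $n\to\infty$, the absolute value of each summand has upper limit at most $\Theta\|P(a,a)\|^2+\E(a,a)$. This bound does not depend on $t$, which may be taken arbitrarily large. Hence $Q(a,e_n;a,e_n)\to0$, and $Q^\sharp(a,e_n)\to0$.

Put $\Lambda=\Theta+2$, so that $|F|\leq\Lambda\|P\|^2+\E$. The second line of \eqref{eq:average} therefore tends to zero. By \eqref{eq:shift},
\[
\limsup_{n\to\infty}|F(a,b)+t\,m_n(a,b)+t^2f_n|\leq\Lambda\|P(a,b)+tw\|^2+\E(a,b).
\]
Taking $t=\pm1$ shows that $m_n(a,b)$ and $f_n$ are bounded in $n$. Let $m(a,b)$ and $f$ be their limits along a fixed free ultrafilter on $\mathbb N$. Then $m$ is bilinear, it is symmetric by Lemma \ref{lem:mixed}, and
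\begin{equation}\label{eq:first}
|F(a,b)+t\,m(a,b)+t^2f|\leq\Lambda\|P(a,b)+tw\|^2+\E(a,b)
\end{equation}
for all $a,b\in V$ and $t\in\R$. The symmetry of $m$ gives, for every $s\in\R$,
\begin{equation}\label{eq:m.invariant}
\Av_nm(a+u,b+sv)=m(a,b)+\tfrac s2\big[m(u_n,v_n)-m(v_n,u_n)\big]=m(a,b).
\end{equation}

We now average a second time. Apply \eqref{eq:first} to $(a+u,b+sv)$, take $\Av_n$, and pass to the limit along the ultrafilter. By \eqref{eq:shift}, \eqref{eq:average} and \eqref{eq:m.invariant},
\[
|F(a,b)+(s+t)m(a,b)+(s^2+t^2)f|\leq\Lambda\|P(a,b)+(s+t)w\|^2+\E(a,b).
\]
The choice $a=b=0$ and $s=-t=1$ yields $f=0$.

Next we bound $m$. Using \eqref{eq:first} at $t$ and at $-t$, with $t>0$, we find
\[
t\,|m(a,b)|\leq\Lambda\|P(a,b)\|^2+\E(a,b)+\Lambda t^2\|w\|^2 .
\]
Apply this to $(a+u,b-v)$, take $\Av_n$, and let $n\to\infty$. By \eqref{eq:shift} and \eqref{eq:m.invariant},
\[
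t\,|m(a,b)|\leq\delta+\Lambda t^2\|w\|^2,\qquad\delta:=\Lambda\|P(a,b)-w\|^2+\E(a,b).
\]
Optimizing in $t$ gives $|m(a,b)|\leq2\sqrt{\Lambda\delta}\,\|w\|$. Finally, \eqref{eq:first} with $t=-1$ gives
\[
|F(a,b)|\leq\delta+|m(a,b)|\leq\delta+2\sqrt{\Lambda\delta}\,\|w\|.
\]
By Lemma \ref{lem:waves}(iii) we may let $w$ tend to $P(a,b)$, and \eqref{eq:concl} follows. If $S=0$ and $Q$ is symmetric, then $m=0$ by Lemma \ref{lem:mixed}, and we obtain $|F|\leq\E$.
\end{proof}

\section{Lower bounds for curvature and defect}\label{sec:lower}

\subsection{Sectional curvature}

\begin{theorem}[The O'Neill term cannot be reduced]\label{thm:curvature}
Let $d\geq2$, and let $\M$ be closed or satisfy Assumption \ref{as:open}. Let $\KK$ be the curvature \eqref{eq:KK} at $\rho$ of any dualistic structure for Otto's metric. Suppose that
\[
|\KK(a,b)|\leq\Theta\|A(a,b)\|^2+\E(a,b),\qquad a,b\in V,
\]
where $\Theta\geq0$ and $\E$ is of lower order. Then $\Theta\geq3$, and
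\begin{equation}\label{eq:curv.rigid}
\big|\,\KK(a,b)-3\|A(a,b)\|^2\big|\leq\E(a,b),\qquad a,b\in V.
\end{equation}
Consequently, every dualistic structure has unbounded sectional curvature at $\rho$, and Otto's metric is not Hessian on any neighborhood of $\rho$.
\end{theorem}

\begin{proof}
Apply the last assertion of Theorem \ref{thm:rigidity} to the Gauss pair $(K,\frac23\KK)$, with $S=0$ and error term $\frac23\E$. This gives \eqref{eq:curv.rigid}. Since $H^\perp\neq0$, we may choose $w\neq0$ in \eqref{eq:waves}. Then $\KK(u_n,v_n)\to3\|w\|^2$ by \eqref{eq:curv.rigid}, while the hypothesis bounds this limit by $\Theta\|w\|^2$. So $\Theta\geq3$.

Bounded sectional curvature would give the hypothesis with $\Theta=0$ and $\E=C\|a\|^2\|b\|^2$, which is impossible. Finally, suppose that $\mathfrak{g}$ is the Hessian of a function with respect to a flat torsion-free connection $\nn$. Then $\nn\mathfrak g$ is totally symmetric, so $(\nn,2\overline\nn-\nn)$ is a dualistic structure. The conjugate of a flat connection is flat, so $\KK=0$, a contradiction.
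\end{proof}

By \eqref{eq:BW.curv}, the structure of \cite{KRW} attains $\Theta=3$ for every generator. The theorem also excludes constant curvature, which is the geometry of logarithmic divergences \cite{W18}.

A lower bound on curvature is already enough for an asymptotic comparison with the Levi-Civita connection.

\begin{proposition}[Curvature bounded below]\label{prop:below}
Let $\M$ and $\KK$ be as in Theorem \ref{thm:curvature}, but assume only that $\KK\geq-\E$ for some $\E$ of lower order. Then for all $\chi$ and $\phi$ in \eqref{eq:waves},
\[
\liminf_{n\to\infty}\KK(u_n,v_n)\geq3\|w\|^2=\lim_{n\to\infty}\overline\KK(u_n,v_n).
\]
If $w\neq0$, the sectional curvature of the plane spanned by $u_n$ and $v_n$ is thus at least $cn^2$ for some $c>0$ and all large $n$.
\end{proposition}

\begin{proof}
Take $Q=\frac23\KK$ and $S=0$. Then \eqref{eq:onesided} holds, so $K(a,e_n)\to0$ and $m_n(a,b)\to0$ for all $a,b$. With $a'=K(a,a)$, formula \eqref{eq:KK} gives
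\[
\KK(a,e_n)=\overline\KK(a,e_n)+\langle K(a',e_n),e_n\rangle-\|K(a,e_n)\|^2\to0 .
\]
Since $\KK=\frac32F+3\|A\|^2$, it follows from \eqref{eq:shift} and \eqref{eq:average} that
\[
\Av_n\KK(a+u,b-v)=\KK(a,b)+\KK(u_n,v_n)-6\langle A(a,b),w\rangle+o(1).
\]
Put $\kappa=\liminf_n\KK(u_n,v_n)\in[0,\infty]$. The hypothesis now gives
\[
\KK(a,b)+\kappa\geq6\langle A(a,b),w\rangle-\E(a,b).
\]
Taking $(a,b)=(u_j,v_j)$ and the lower limit in $j$, we get $2\kappa\geq6\|w\|^2$. The remaining claims follow from Lemma \ref{lem:waves}, since $\|u_n\|^2\|v_n\|^2=O(n^{-2})$.
\end{proof}

\subsection{Optimality of the generalized Pythagorean inequality}

\begin{theorem}[Rigidity of the defect]\label{thm:defect}
Let $d\geq2$, and let $\M$ be closed or satisfy Assumption \ref{as:open}. Let $\DD$ be a smooth divergence that induces Otto's metric and is Pythagorean to third order at $\rho$. Let $\E$ be of lower order and $C\geq0$. All inequalities below are on $V\times V$.
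\begin{itemize}
\item[(i)] If $|Q_{\DD}|\leq2C\|A\|^2+\E$, then $C\geq1$. In particular $Q_{\DD}\neq0$, so no choice of curves gives $\Delta_{\DD}(s,t)=o((|s|+|t|)^4)$ for all $a,b$.
\item[(ii)] Let $\M$ be a Bregman manifold. If $|Q_{\DD}|\leq CQ_{\BW}+\E$, then $C\geq1$. If $|Q_{\DD}|\leq CQ_{\BW}$, then $Q_{\DD}=Q_{\BW}$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:gauss}, Theorem \ref{thm:rigidity} applies to $Q_{\DD}$ with $\Theta=2C$. We take $S=0$ in (i). In (ii) we take $S=\nabla^*-\overline\nabla$, so that $2\|P\|^2=Q_{\BW}$. In both cases \eqref{eq:concl} gives $Q_{\DD}(u_n,v_n)\to2\|w\|^2$, while the hypothesis bounds this limit by $2C\|w\|^2$. Choosing $w\neq0$ gives $C\geq1$. The last assertion is \eqref{eq:concl} with $\E=0$.
\end{proof}

\begin{remark}[Dimension one]
The hypothesis $d\geq2$ was used only to ensure that $H^\perp\neq0$. On an interval every field is a gradient, and there is no obstruction, in agreement with the equality case of \eqref{eq:pyth}. On a circle $H^\perp$ is a line, so Theorems \ref{thm:curvature} and \ref{thm:defect} hold there too.
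\end{remark}

\section{Examples}\label{sec:examples}

In this section $\M$ is closed. We first note that every continuous, totally symmetric $K:V\times V\to V$ comes from a dualistic structure on all of $\PP$. Regard tangent vectors as smooth functions $\eta$ of integral zero. Given $\eta_i=-\divg(\rho a_i)$ with $a_i\in V$, write $K(a_1,a_2)=\grad\psi(\eta_1,\eta_2)$. At a density $\rho'$ put
\[
K_{\rho'}(\eta_1,\eta_2):=-\divg\big(\rho'\grad\psi(\eta_1,\eta_2)\big).
\]
This is smooth in $\rho'$. Moreover $\mathfrak g_{\rho'}(K_{\rho'}(\eta_1,\eta_2),\eta_3)=\int\psi(\eta_1,\eta_2)\,\eta_3\,\dd\mathrm{vol}$ does not depend on $\rho'$, so it is totally symmetric.

\subsection{Negative curvature}
The absolute value in the hypothesis of Theorem \ref{thm:curvature} cannot be removed, and neither can the lower bound in Proposition \ref{prop:below}.

\begin{theorem}[A negatively curved dualistic structure]\label{thm:negative}
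For every density $\rho$ on a closed manifold $\M$, there is a dualistic structure for Otto's metric on $\PP$ whose symmetrized sectional curvatures at $\rho$ are all at most $-1$.
\end{theorem}

\begin{proof}
Let $E_1,E_2,\dots$ be the normalized gradients of an orthogonal basis of nonconstant eigenfunctions of $-\rho^{-1}\divg(\rho\grad\cdot)$, ordered by eigenvalue. They form an orthonormal basis of $H$. Write $a_j=\langle a,E_j\rangle$ and $\langle a,b\rangle_r=\sum_jj^{2r}a_jb_j$. By Weyl's law and elliptic regularity, $V$ consists of the $a$ for which all norms $\|a\|_r$ are finite, and these norms define its topology. Fix $r\geq1$ so large that $\|\cdot\|_r$ dominates the $C^1$ norm. Then \eqref{eq:lott} gives $|\overline\KK(a,b)|\leq C_0\|a\|_r^2\|b\|_r^2$ for some $C_0$.

For an integer $\ell\geq1$, put $J(i,j)=\ell((i+j)^2+i)$. This map is injective, grows polynomially, and satisfies $J(i,j)\geq\ell\max(i,j)$. Hence
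\[
h(a,b):=\tfrac12\sum_{i,j}(ij)^r(a_ib_j+a_jb_i)E_{J(i,j)}
\]
is a continuous symmetric map $V\times V\to V$, with
\[
\|h(a,b)\|^2=\tfrac12\big(\|a\|_r^2\|b\|_r^2+\langle a,b\rangle_r^2\big),\qquad
\langle h(a,a),h(b,b)\rangle=\langle a,b\rangle_r^2 .
\]
For $s\geq0$, the Cauchy-Schwarz inequality and the lower bound on $J$ give
\[
|\langle h(b,c),a\rangle|\leq\ell^{-r}\|a\|_{r+s}\|b\|_r\|c\|_{-s}.
\]
So the formula $\langle k(a,b),c\rangle=\langle h(b,c),a\rangle+\langle h(a,c),b\rangle$ defines a continuous map $k:V\times V\to V$, and $\|k(a,b)\|\leq2\ell^{-r}\|a\|_r\|b\|_r$. The product $K_0=h+k$ is totally symmetric.

Every plane in $V$ has a basis $a,b$ that is orthonormal for $\langle\cdot,\cdot\rangle_r$. Uniformly over such bases,
\[
\|K_0(a,b)\|^2-\langle K_0(a,a),K_0(b,b)\rangle=\tfrac12+O(\ell^{-r}).
\]
Fix $\ell$ so that this is at least $\frac14$, and take $K=2\sqrt{C_0+1}\,K_0$. Then $\KK(a,b)\leq-1$ by \eqref{eq:KK}. Since $\|a\|,\|b\|\leq1$, the sectional curvature is at most $-1$.
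\end{proof}

\subsection{Finitely many directions}
No finite set of directions, fixed in advance, detects the obstruction of Theorem \ref{thm:curvature}.

\begin{example}\label{eg:finite}
Let $W\subset V$ be finite-dimensional. We construct a dualistic structure with $\KK=0$ on $W\times W$. For large $\lambda$, the symmetric bilinear form
\[
G(aa',bb'):=-\tfrac23\overline\KK(a,a';b,b')
+\lambda\big(\langle a,a'\rangle\langle b,b'\rangle+\langle a,b\rangle\langle a',b'\rangle+\langle a,b'\rangle\langle a',b\rangle\big)
\]
on $\operatorname{Sym}^2W$ is positive definite. It is therefore the Gram form of a linear map $h$ from $\operatorname{Sym}^2W$ into $V\cap W^\perp$. Extend $h$ to $V\times V$ by projecting both arguments orthogonally onto $W$, and define
\[
\langle K(a,b),c\rangle:=\langle h(a,b),c\rangle+\langle h(b,c),a\rangle+\langle h(c,a),b\rangle .
\]
This $K$ is continuous, takes values in $V$, and equals $h$ on $W\times W$. Since $G(aa,bb)-G(ab,ab)=-\overline\KK(a,b)$, formula \eqref{eq:KK} gives $\KK=0$ on $W\times W$.
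\end{example}

\section{Conclusion and future directions}\label{sec:conclusion}
In the setting of Section \ref{sec:otto}, the failure of the Pythagorean equality for $d\geq2$ is forced by Otto's metric, and no smooth divergence inducing that metric improves on the fourth order Bregman-Wasserstein defect. Our arguments leave the following questions open.
\begin{itemize}
\item Suppose that $Q_{\DD}=Q_{\BW}$ at all densities near $\rho$. To what extent does this determine the connections of $\DD$?
\item Lemma \ref{lem:bootstrap} uses $K(a,a)$ as a new tangent vector. Does the obstruction persist if $K$ only takes values in $H$?
\item Our proof uses arbitrarily high frequencies, so it does not apply to Otto's metric restricted to a finite-dimensional model. How small can the curvature of a dualistic structure on such a model be, as its dimension grows?
\end{itemize}

\appendix

\section{The Gauss identity for a divergence}\label{app:gauss}

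\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Work in a chart centered at $\rho$ with model space $V$. Write $[a\cdots|\,b\cdots]$ for the derivative of $\DD$ on the diagonal, in the directions $a,\dots$ in the first variable and $b,\dots$ in the second. Thus $\mathfrak g(a,b)=-[a|b]$ near $\rho$.

The conditions $\partial_s^2\partial_t\Delta_{\DD}=\partial_s\partial_t^2\Delta_{\DD}=0$ at the origin say that
\[
\langle\ddot\mu^a_0,b\rangle=[aa|b],\qquad\langle a,\ddot\nu^b_0\rangle=[a|bb].
\]
They determine the accelerations, which lie in $V$. By polarization there are symmetric bilinear maps $\Gamma,\Gamma^*:V\times V\to V$ with
\[
\langle\Gamma_{aa'},b\rangle=-[aa'|b],\qquad\langle a,\Gamma^*_{bb'}\rangle=-[a|bb'].
\]
The chain rule now gives
\begin{equation}\label{eq:Qchart}
\begin{split}
Q_{\DD}(a,b)&=-[aa|bb]+[\Gamma_{aa}|bb]+[aa|\Gamma^*_{bb}]-[\Gamma_{aa}|\Gamma^*_{bb}]\\
&=-[aa|bb]-\langle\Gamma_{aa},\Gamma^*_{bb}\rangle .
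\end{split}
\end{equation}
This is biquadratic and independent of the curves.

Put $K=\frac12(\Gamma^*-\Gamma)$ and $\overline\Gamma=\frac12(\Gamma+\Gamma^*)$. Differentiating $\mathfrak g(a,b)=-[a|b]$ along the diagonal yields
\[
\partial_c\mathfrak g(a,b)=\langle\Gamma_{ca},b\rangle+\langle a,\Gamma^*_{cb}\rangle .
\]
The left side is symmetric in $a,b$. Hence $\langle K(c,a),b\rangle$ is totally symmetric, and $\overline\Gamma$ is the Christoffel map of $\overline\nn$ at $\rho$. The usual coordinate formula for curvature reads
\[
\overline\KK(a,b)=\Sigma+\|\overline\Gamma_{ab}\|^2-\langle\overline\Gamma_{aa},\overline\Gamma_{bb}\rangle,
\]
where $\Sigma=\partial_a\partial_b\mathfrak g(a,b)-\frac12\partial_a^2\mathfrak g(b,b)-\frac12\partial_b^2\mathfrak g(a,a)$. We have
\begin{align*}
-\partial_a\partial_b\mathfrak g(a,b)&=[aab|b]+[aa|bb]+[ab|ab]+[a|abb],\\
-\partial_a\partial_b\mathfrak g(b,a)&=[abb|a]+[bb|aa]+[ab|ab]+[b|aab],\\
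-\partial_a^2\mathfrak g(b,b)&=[aab|b]+2[ab|ab]+[b|aab],\\
-\partial_b^2\mathfrak g(a,a)&=[abb|a]+2[ab|ab]+[a|abb].
\end{align*}
Thus $\Sigma=[ab|ab]-\frac12[aa|bb]-\frac12[bb|aa]$. By \eqref{eq:Qchart},
\[
Q_{\DD}^\sharp(a,b)=\Sigma+\langle\Gamma_{ab},\Gamma^*_{ab}\rangle-\tfrac12\langle\Gamma_{aa},\Gamma^*_{bb}\rangle-\tfrac12\langle\Gamma_{bb},\Gamma^*_{aa}\rangle .
\]
Substituting $\Gamma=\overline\Gamma-K$ and $\Gamma^*=\overline\Gamma+K$ gives \eqref{eq:gauss}.
\end{proof}

\section{The Bregman-Wasserstein defect}\label{app:BW}

\begin{proof}[Proof of Proposition \ref{prop:BW.defect}]
On a torus we read all functions of $(p,q)$ on $(\R^d\times\R^d)/\mathbb Z^d$. Let $T_s$ and $U_t$ be the maps $x\mapsto x+sa^\X$ and $y\mapsto y+tb^\Y$. For small $s,t$ they are diffeomorphisms of $\M$. So the couplings of $(\mu_s,\nu_t)$ are the images of the couplings $\pi\in\Pi(\rho,\rho)$. Expanding the definition of $\B$ gives
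\begin{equation}\label{eq:fourpoint}
\begin{split}
\B(T_sp,U_tq)={}&\B(T_sp,p)+\B(q,U_tq)+\B(p,q)-st\,a^\X(p)\cdot b^\Y(q)\\
&-s\,a^\X(p)\cdot(y_q-y_p)-t\,b^\Y(q)\cdot(x_p-x_q).
\end{split}
\end{equation}

Let $\psi\in C_c^\infty(\M)$. Then $(\grad\psi)^\X=D_y\psi$ and $(\grad\psi)^\Y=D_x\psi$. For large $C$, the functions $C\Omega^*\pm\psi$ are convex in $y$, and $C\Omega\pm\psi$ are convex in $x$. Hence
\begin{equation}\label{eq:taylor}
\begin{split}
|\psi(q)-\psi(p)-D_y\psi(p)\cdot(y_q-y_p)|&\leq C\,\B(p,q),\\
|\psi(p)-\psi(q)-D_x\psi(q)\cdot(x_p-x_q)|&\leq C\,\B(p,q).
\end{split}
\end{equation}
Apply this to the potentials of $a$ and $b$. For small $s,t$ we see that \eqref{eq:fourpoint} has a finite integral only if $I(\pi):=\int\B\,\dd\pi<\infty$, which we now assume. As the marginals of $\pi$ are equal, the second line of \eqref{eq:fourpoint} has integral $O(|s|+|t|)I(\pi)$. Here and below the constants do not depend on $\pi$. In particular, when $st=0$ the diagonal coupling is optimal, so
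\[
\BW(\mu_s,\rho)=\int\B(T_sp,p)\,\dd\rho,\qquad\BW(\rho,\nu_t)=\int\B(q,U_tq)\,\dd\rho .
\]

Put $\zeta=\nabla^*_ab$. If $b=\grad\beta$, then $g(a,\nabla^*_zb)=a^\X\cdot(D_x^2\beta)z^\X=g(\zeta,z)$ for every vector $z$. Applying \eqref{eq:taylor} to the components of $b^\Y$ therefore gives
\[
a^\X(p)\cdot b^\Y(q)=g(a,b)(p)+\zeta^\X(p)\cdot(y_q-y_p)+O(\B(p,q)).
\]
So the left side $\Delta$ of \eqref{eq:pyth} satisfies
\begin{equation}\label{eq:sup}
\Delta=\sup_\pi\Big\{st\int\zeta^\X(p)\cdot(y_q-y_p)\,\dd\pi-\big(1+O(|s|+|t|)\big)I(\pi)\Big\}.
\end{equation}

For the upper bound, fix $\psi\in C_c^\infty(\M)$. By \eqref{eq:taylor}, we may replace $\zeta$ in \eqref{eq:sup} by the compactly supported field $z=\zeta-\grad\psi$. For small $\epsilon$, let $p_\epsilon$ have primal coordinates $x_p+\epsilon z^\X(p)$. The inequality $\B(p_\epsilon,q)\geq0$ is equivalent to
\[
\epsilon z^\X(p)\cdot(y_q-y_p)-\B(p,q)\leq\B(p_\epsilon,p),
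\]
and the right side is $\frac12\epsilon^2|z(p)|^2+O(|\epsilon|^3)$. Take $\epsilon=st/(1-C(|s|+|t|))$, where $C$ is the constant in \eqref{eq:sup}. We get $\limsup\Delta/(st)^2\leq\frac12\|z\|^2$, and the infimum of this bound over $\psi$ is $\frac12\|N\zeta\|^2$.

For the lower bound, let $z$ be smooth and compactly supported with $\divg(\rho z)=0$. Its flow preserves $\rho$. In \eqref{eq:sup}, use the coupling induced by this flow at time $st$. This gives
\[
\liminf\Delta/(st)^2\geq\langle\zeta,z\rangle-\tfrac12\|z\|^2 .
\]
By de Rham's theorem, a field orthogonal to all such $z$ is a weak gradient, so it lies in $H$. These $z$ are therefore dense in $H^\perp$. Letting $z\to N\zeta$ gives the lower bound $\frac12\|N\zeta\|^2=\frac14Q_{\BW}(a,b)$.
\end{proof}

\end{document}
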